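\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\g}{{\bm g}}
\newcommand{\br}{{\bm r}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\title{A short convergence proof for a conditional-gradient-based\\
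single-loop augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Pong and Woodstock recently introduced a single-loop method for convex
problems with smooth inequality constraints, which alternates a conditional
gradient step on the augmented Lagrangian with a damped multiplier update. We
give a short, self-contained proof of their convergence and complexity
theorems. Keeping the slack variable fixed while the multiplier and the penalty
parameter change leads to one linear recursion. This recursion covers the
open-loop stepsize and the short stepsize, with or without uniform convexity,
and also yields subsequential convergence to KKT points. On uniformly convex
sets it improves the known rates. For example, the best short stepsize rate on
a strongly convex set goes from $\cO(k^{-2/3})$ to $\cO(k^{-\tau})$ for any
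prescribed $\tau<1$.
\end{abstract}

\section{Introduction}

The augmented Lagrangian (AL) method goes back to Hestenes \cite{Hes69} and
Powell \cite{Pow69}, and its standard form for inequality constraints to
Rockafellar \cite{Roc73}. When linear minimization over the domain is much
cheaper than projection, it is attractive to replace each AL subproblem by a
single conditional gradient (CG) step. For constraints given by linear maps,
such single-loop CG+AL methods were developed in \cite{GPL18,YFC19,SMF20},
alongside the quadratic penalty method of \cite{YFLC18}.

Wang, Pong and Woodstock \cite{WPW26} extended this approach to the problem
\begin{equation}\label{problem}
\min_{\x\in\R^n}\ \varphi(\x):=f(\x)+h(\x)\quad\text{s.t.}\quad
\g(\x):=[g_1(\x)\ \cdots\ g_m(\x)]^T\le\bm 0,
\end{equation}
where $f$ and the $g_i$ are smooth and convex, and the convex function $h$ is
accessed through a linear minimization oracle. Their main result
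\cite[Theorems 4.1 and 4.2]{WPW26} concerns penalty parameters of order
$k^\tau$. It bounds the objective error and the constraint violation by
$\cO(\max\{k^{-(p-\tau)},k^{-\tau}\})$, where $p<1$ is the decay exponent of an
open-loop stepsize, or $p=1$ for the short stepsize. Under Slater's condition
it also provides a subsequence whose cluster points are KKT points. The best of
these rates, $\cO(1/\sqrt k)$, equals that of the different methods in
\cite{LRZ21,AN24}. Faster rates on uniformly convex sets are obtained in
\cite[Section 5]{WPW26}.

The proof in \cite{WPW26} is the only one we know for this result. It controls
the parameter update through a coordinatewise analysis of four cases. It then
treats four combinations of stepsize rule and geometry separately, using a
linear and a nonlinear difference inequality. The closest earlier analyses
\cite{YFLC18,YFC19} concern linear constraint maps and a specific schedule with
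$\tau=1/2$, and so do not give the result. Two questions arise.
\begin{enumerate}[\rm (i)]
\item Is there one short argument that covers all the settings of \cite{WPW26}?
\item On strongly convex sets, \cite{WPW26} obtains almost $\cO(1/k)$ for
open-loop stepsizes but only $\cO(k^{-2/3})$ for the short stepsize. Can this
discrepancy be removed?
\end{enumerate}

We answer both questions positively.
\begin{enumerate}[\rm (i)]
\item We prove the main result of \cite{WPW26} in full as Theorem~\ref{thm-main},
using three observations. First, the AL function is a minimum over a residual
vector, and the minimizer is the direction of the multiplier update. Reusing
this minimizer after the update replaces the four cases by the single line
\eqref{drift}. Second, the resulting error can be bounded by the AL value at the
\emph{new} primal iterate. The stepsize then enters only through the quadratic
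model that the short stepsize minimizes, so this rule needs no separate analysis
and no nonlinear recursion. Third, the inequality \eqref{gap} that drives the
recursion also bounds the multiplier estimates and gives the KKT conditions in
the limit. No $\epsilon$-subdifferentials, normal cone arguments or weighted
averages of gaps are needed.
\item The same recursion gives rates on uniformly convex sets
(Theorem~\ref{thm-uc}) that are at least as good as those of \cite{WPW26} for
all parameter values. On strongly convex sets, both stepsize rules achieve
$\cO(k^{-\tau})$ for every $\tau\in(0,1)$.
\end{enumerate}

Several ingredients are borrowed, although we prove all of them. Tracking the
penalized objective as the penalty grows, and converting it into error bounds
through a Lagrange multiplier, is the strategy of \cite{YFLC18,YFC19,WPW26}. The
slack form of the AL function is classical \cite{Roc73} and is also used in
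\cite{YFC19}; inequality \eqref{drift} is the counterpart of a familiar identity
for equality constraints. Comparing an optimized stepsize with a prescribed one
is a standard CG device; see \cite{Jag13} and, for CG+AL methods, \cite{YFC19}.
Further credits are given where they apply.

Section~\ref{sec-pre} collects the assumptions and three facts about the AL
function. Section~\ref{sec-alg} recalls the algorithm and analyzes one
iteration. The main theorem is proved in Section~\ref{sec-conv}, and uniformly
convex sets are treated in Section~\ref{sec-uc}.

\section{Notation and preliminaries}\label{sec-pre}

We write $\|\cdot\|$ for the Euclidean norm. Inequalities and maxima of vectors
are understood componentwise, and $[\,\cdot\,]_+:=\max\{\cdot,0\}$. The optimal
value of \eqref{problem} is $L^*$. The following assumption, which is
\cite[Assumption 2.1]{WPW26}, is in force throughout.

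\begin{assumption}[Problem data]\label{assu-fun}\leavevmode
\begin{enumerate}[\rm (i)]
\item $f:\R^n\to\R$ is convex and has an $L_f$-Lipschitz gradient, with $L_f>0$.
\item $h$ is proper, closed and convex, and $\dom h$ has diameter at most
$D<\infty$. An oracle returns a minimizer of $\langle\bu,\cdot\rangle+h$ for any
$\bu\in\R^n$.
\item Each $g_i:\R^n\to\R$ is convex and differentiable, and $\nabla g_i$ is
$L_{g_i}$-Lipschitz on $\dom h$.
\item There is a KKT point $(\x^*,\z^*)$, that is,
\[\textstyle
\bm 0\in\nabla f(\x^*)+\partial h(\x^*)+\sum_{i=1}^m z_i^*\nabla g_i(\x^*),\quad
\g(\x^*)\le\bm 0,\quad \z^*\ge\bm 0,\quad \langle\z^*,\g(\x^*)\rangle=0.
\]
\end{enumerate}
\end{assumption}

By (ii) and (iii), $\g$ is bounded on $\dom h$, and we may fix $B_i>0$ with
$\|\nabla g_i\|\le B_i$ on $\dom h$. By (iv), $\x^*$ minimizes the convex
function $\varphi+\langle\z^*,\g\rangle$. Hence $\varphi(\x^*)=L^*$ and
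\begin{equation}\label{saddle}
\varphi(\x)+\langle\z^*,\g(\x)\rangle\ge L^*\qquad\forall\,\x\in\dom h.
\end{equation}

\subsection{The augmented Lagrangian function}

For $\lambda>0$, the AL function is
$\cL_\lambda(\x,\z):=\varphi(\x)+\Psi_\lambda(\x,\z)$, where
\begin{equation}\label{def-Psi}
\Psi_\lambda(\x,\z):=\min_{\br\ge\g(\x)}
\Big\{\langle\z,\br\rangle+\frac\lambda2\|\br\|^2\Big\}
=\frac{\|[\lambda\g(\x)+\z]_+\|^2-\|\z\|^2}{2\lambda}.
\end{equation}
Completing the square shows that the minimum is attained at
$\br=\max\{-\z/\lambda,\g(\x)\}$ and gives the second expression. In particular,
$\nabla_\x\Psi_\lambda(\x,\z)=\sum_{i=1}^m[\lambda g_i(\x)+z_i]_+\nabla g_i(\x)$.
Item (iii) below is due to Xu \cite{Xu17}.

\begin{lemma}\label{lem-AL}
Let $\x,\x'\in\dom h$, $\z\in\R^m$, $\lambda>0$ and $Z\ge\|\z\|+\|\z^*\|$. Put
$\br:=\max\{-\z/\lambda,\g(\x)\}$ and $\y:=[\lambda\g(\x)+\z]_+=\z+\lambda\br$.
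Then
\begin{enumerate}[\rm (i)]
\item $\Psi_\lambda(\x,\z)\le\langle\y,\g(\x)\rangle$;
\item $\frac\lambda4\|\br\|^2\le\cL_\lambda(\x,\z)-L^*+Z^2/\lambda$;
\item $\|\nabla_\x\Psi_\lambda(\x',\z)-\nabla_\x\Psi_\lambda(\x,\z)\|
\le\sum_{i=1}^m(\lambda B_i^2+L_{g_i}y_i)\,\|\x'-\x\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $r_i=g_i(\x)$ whenever $y_i>0$, so
$\langle\y,\g(\x)\rangle=\langle\y,\br\rangle
=\Psi_\lambda(\x,\z)+\frac\lambda2\|\br\|^2$.

(ii) Since $\br\ge\g(\x)$ and $\z^*\ge\bm 0$, \eqref{saddle} gives
$\varphi(\x)-L^*\ge-\langle\z^*,\br\rangle$. Therefore
\[
\cL_\lambda(\x,\z)-L^*\ge\tfrac\lambda2\|\br\|^2-Z\|\br\|
\ge\tfrac\lambda4\|\br\|^2-Z^2/\lambda.
\]

(iii) With $\y':=[\lambda\g(\x')+\z]_+$, the difference of the gradients is the
sum over $i$ of
$(y_i'-y_i)\nabla g_i(\x')+y_i(\nabla g_i(\x')-\nabla g_i(\x))$, and
$|y_i'-y_i|\le\lambda B_i\|\x'-\x\|$.
\end{proof}

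\section{The CG-based single-loop AL method}\label{sec-alg}

\begin{algo}[Wang, Pong and Woodstock \cite{WPW26}]\label{alg}
Take $\x^0\in\dom h$, $\z^0\ge\bm 0$, a positive increasing sequence
$\lambda_k\to\infty$, and a summable sequence $\{\sigma_k\}$ with
$0<\sigma_k\le\lambda_k$. For $k=0,1,\dots$, compute
\begin{align}
&\y^k=[\lambda_k\g(\x^k)+\z^k]_+,\qquad
\bu^k=\nabla f(\x^k)+\textstyle\sum_{i=1}^m y_i^k\nabla g_i(\x^k),\notag\\
&\bv^k\in\Argmin_{\bv\in\R^n}\ \langle\bu^k,\bv\rangle+h(\bv),\label{alg-v}\\
&\x^{k+1}=\x^k+\alpha_k(\bv^k-\x^k)\quad\text{with some }\alpha_k\in[0,1],\notag\\
&\z^{k+1}=\z^k+\sigma_k\max\{-\z^k/\lambda_k,\ \g(\x^{k+1})\}.\label{alg-z}
\end{align}
\end{algo}

Here $\bu^k$ is the gradient at $\x^k$ of $f+\Psi_{\lambda_k}(\cdot,\z^k)$, the
smooth part of the AL function. All statements below refer to the sequences
generated by Algorithm~\ref{alg}.

\begin{remark}[Boundedness]\label{rem-bound}
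Convexity keeps $\x^k$ in $\dom h$, and
$\z^{k+1}\ge(1-\sigma_k/\lambda_k)\z^k$ keeps $\z^k$ nonnegative. Hence
$\|\z^{k+1}-\z^k\|\le\sigma_k\|\g(\x^{k+1})\|$, which is summable. It follows
that
\[\textstyle
Z:=\|\z^*\|+\sup_k\|\z^k\|<\infty\qquad\text{and}\qquad
L_k:=L_f+\sum_{i=1}^m(\lambda_kB_i^2+L_{g_i}y_i^k)=\cO(\lambda_k).
\]
\end{remark}

We define the AL residual, the CG gap and the quadratic model by
\begin{align*}
\Delta_k&:=\cL_{\lambda_k}(\x^k,\z^k)-L^*,\\
G_k&:=\langle\bu^k,\x^k-\bv^k\rangle+h(\x^k)-h(\bv^k),\\
Q_k(a)&:=-aG_k+\tfrac12a^2L_k\|\bv^k-\x^k\|^2.
\end{align*}
Note that $G_k\ge0$ by \eqref{alg-v}, and $\Delta_k\ge-Z^2/\lambda_k$ by
Lemma~\ref{lem-AL}(ii). The \emph{short stepsize} of \cite{WPW26} is
$\min\{1,G_k/(L_k\|\bv^k-\x^k\|^2)\}$ if $\bv^k\ne\x^k$, and $0$ otherwise. All
we use about it is that it minimizes $Q_k$ over $[0,1]$.

\begin{lemma}[Lower bound for the gap]\label{lem-gap}
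For all $k\ge0$ and $\x\in\dom h$,
\begin{equation}\label{gap}
\varphi(\x)+\langle\y^k,\g(\x)\rangle\ge L^*+\Delta_k-G_k.
\end{equation}
In particular, $G_k\ge\Delta_k$.
\end{lemma}
\begin{proof}
The convex function $f+\langle\y^k,\g\rangle$ has gradient $\bu^k$ at $\x^k$.
Using this and then \eqref{alg-v}, we get
\begin{align*}
\varphi(\x)+\langle\y^k,\g(\x)\rangle
&\ge f(\x^k)+\langle\y^k,\g(\x^k)\rangle+\langle\bu^k,\x-\x^k\rangle+h(\x)\\
&\ge\varphi(\x^k)+\langle\y^k,\g(\x^k)\rangle-G_k.
\end{align*}
Lemma~\ref{lem-AL}(i) now gives \eqref{gap}. At $\x=\x^*$, the left side of
\eqref{gap} is at most $L^*$.
\end{proof}

The next lemma is the main step. Its right side depends on $\alpha_k$ only
through $Q_k(\alpha_k)$.

\begin{lemma}[Progress in one iteration]\label{lem-step}
Let $\theta_k:=(4\sigma_k+2(\lambda_{k+1}-\lambda_k))/\lambda_k$. For all
$k\ge0$,
\[
\Delta_{k+1}\le(1+\theta_k)\big(\Delta_k+Q_k(\alpha_k)\big)
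+\theta_kZ^2/\lambda_k.
\]
\end{lemma}
\begin{proof}
Put $\Delta':=\cL_{\lambda_k}(\x^{k+1},\z^k)-L^*$. By Lemma~\ref{lem-AL}(iii),
the gradient of $f+\Psi_{\lambda_k}(\cdot,\z^k)$ at any $\x\in\dom h$ is within
$L_k\|\x-\x^k\|$ of $\bu^k$. Integrating along the segment from $\x^k$ to
$\x^{k+1}$ and using the convexity of $h$ gives the usual descent inequality
$\Delta'\le\Delta_k+Q_k(\alpha_k)$.

The vector $\br:=\max\{-\z^k/\lambda_k,\g(\x^{k+1})\}$ attains the minimum in
\eqref{def-Psi} for $\Psi_{\lambda_k}(\x^{k+1},\z^k)$, and it is feasible in the
minimum for $\Psi_{\lambda_{k+1}}(\x^{k+1},\z^{k+1})$. Since
$\z^{k+1}-\z^k=\sigma_k\br$ by \eqref{alg-z},
\begin{equation}\label{drift}
\Delta_{k+1}-\Delta'\le\langle\z^{k+1}-\z^k,\br\rangle
+\frac{\lambda_{k+1}-\lambda_k}2\|\br\|^2
=\theta_k\frac{\lambda_k}4\|\br\|^2.
\end{equation}
By Lemma~\ref{lem-AL}(ii), the right side is at most
$\theta_k(\Delta'+Z^2/\lambda_k)$. Now insert the bound on $\Delta'$.
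\end{proof}

The quantity we want to bound is
\[
E_k:=\max\{|f(\x^k)+h(\x^k)-L^*|,\ \|[\g(\x^k)]_+\|\}.
\]
The following result reduces the convergence analysis to the study of $\Delta_k$
and $G_k$. It plays the role of \cite[Theorems 3.1 and 3.2]{WPW26}. A
\emph{Slater point} is a point $\tilde\x\in\dom h$ with $\g(\tilde\x)<\bm 0$.

\begin{theorem}[Error bound and KKT points]\label{thm-general}\leavevmode
\begin{enumerate}[\rm (i)]
\item $E_k=\cO([\Delta_k]_++1/\lambda_k)$.
\item Suppose that a Slater point exists, that $[\Delta_k]_+\to0$, and that
$G_k\to0$ along an infinite index set $\cK$. Then $\{(\x^k,\y^k)\}_{k\in\cK}$ is
bounded and each of its cluster points is a KKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\br:=\max\{-\z^k/\lambda_k,\g(\x^k)\}$. Then
$\|[\g(\x^k)]_+\|\le\|\br\|$, while \eqref{saddle} and \eqref{def-Psi} give
$-Z\|\br\|\le\varphi(\x^k)-L^*\le\Delta_k+Z\|\br\|$. Finally, by
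Lemma~\ref{lem-AL}(ii),
\[
\|\br\|\le\tfrac{\lambda_k}4\|\br\|^2+1/\lambda_k\le\Delta_k+(Z^2+1)/\lambda_k.
\]

(ii) Since $\Delta_k\ge-Z^2/\lambda_k$, we have $\Delta_k\to0$, so the right
side of \eqref{gap} tends to $L^*$ along $\cK$. Taking $\x=\tilde\x$ in
\eqref{gap} shows that $\langle\y^k,-\g(\tilde\x)\rangle$ is bounded above on
$\cK$. As $\y^k\ge\bm 0$ and $-\g(\tilde\x)>\bm 0$, the sequence
$\{\y^k\}_{k\in\cK}$ is bounded. So is $\{\x^k\}\subset\dom h$.

Let $(\bar\x,\bar\y)$ be a cluster point along $\cK$. Then $\bar\y\ge\bm 0$. By
(i) and the closedness of $\varphi$, we have $\g(\bar\x)\le\bm 0$ and
$\varphi(\bar\x)\le L^*$. Passing to the limit in \eqref{gap} gives
\[
\varphi(\x)+\langle\bar\y,\g(\x)\rangle\ge L^*\ge\varphi(\bar\x)
\ge\varphi(\bar\x)+\langle\bar\y,\g(\bar\x)\rangle\qquad\forall\,\x\in\dom h.
\]
Thus $\bar\x$ minimizes $\varphi+\langle\bar\y,\g\rangle$, which is the
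inclusion in the KKT conditions. The choice $\x=\bar\x$ gives
$\langle\bar\y,\g(\bar\x)\rangle=0$.
\end{proof}

\section{Convergence analysis of Algorithm~\ref{alg}}\label{sec-conv}

We treat both stepsize rules under one assumption.

\begin{assumption}[Parameters]\label{assu-par}
For some $\tau\in(0,1)$, we have $\lambda_k=\Theta(k^\tau)$,
$\lambda_{k+1}-\lambda_k=\cO(k^{\tau-1})$ and $\sigma_k=\cO(k^{\tau-1})$.
Moreover, one of the following rules is used.
\begin{enumerate}[\rm (i)]
\item Open-loop stepsize: $\alpha_k=\Theta(k^{-p})$ for some $p\in(\tau,1)$.
\item Short stepsize. In this case we set $p:=1$.
\end{enumerate}
\end{assumption}

This covers Assumptions 4.1 and 4.2 of \cite{WPW26}, which ask in addition that
$\sigma_k=\Theta(k^{-(1+\gamma)})$ for some $\gamma>0$ and that open-loop
stepsizes be nonincreasing.

Under Assumption~\ref{assu-par} we have $\theta_k=\cO(1/k)$. Fix $N\ge8$ such
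that $4\theta_k\le N/k$ for all $k\ge1$. We call $\{a_k\}$ a \emph{reference
stepsize} if
\begin{equation}\label{reference}
N/k\le a_k\le1\quad\text{and}\quad Q_k(\alpha_k)\le Q_k(a_k)
\qquad\text{for all large }k.
\end{equation}
Each rule has a reference stepsize of order $k^{-p}$, namely
\begin{equation}\label{choice}
a_k:=\alpha_k\ \ \text{(open-loop stepsize)},\qquad
a_k:=N/k\ \ \text{(short stepsize)}.
\end{equation}

\begin{proposition}\label{prop-rate}
Let Assumption~\ref{assu-par} hold, let $a_k=\Theta(k^{-t})$ be a reference
stepsize, and let $0<s\le\min\{1,1+\tau-t\}$. If
\begin{equation}\label{curvature}
a_kL_k\|\bv^k-\x^k\|^2\le G_k+\cO(k^{-s}),
\end{equation}
then $[\Delta_k]_+=\cO(k^{-s})$ and $\liminf_{k\to\infty}G_k=0$.
\end{proposition}
\begin{proof}
For large $k$, we bound the terms in Lemma~\ref{lem-step} as follows:
\[
Q_k(\alpha_k)\le-\frac{a_k}2G_k+\cO(a_kk^{-s}),\qquad
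\theta_k\Delta_k\le\frac{a_k}4G_k,\qquad
\frac{\theta_kZ^2}{\lambda_k}=\cO(k^{-1-\tau})=\cO(a_kk^{-s}).
\]
The first bound comes from \eqref{reference} and \eqref{curvature}, the second
from $\Delta_k\le G_k$ and $\theta_k\le a_k/4$, and the third from
$s+t\le1+\tau$. Since $1\le1+\theta_k\le2$ for large $k$, there are $C>0$ and
$k_0\ge1$ such that, for all $k\ge k_0$, \eqref{reference} holds and
\begin{equation}\label{recursion}
\Delta_{k+1}\le\Delta_k-\frac{a_k}4\big(G_k-Ck^{-s}\big).
\end{equation}

Choose $A\ge2C$ with $\Delta_{k_0}\le Ak_0^{-s}$. If $\Delta_k\le Ak^{-s}$ for
some $k\ge k_0$, then \eqref{recursion}, $G_k\ge\Delta_k$ and $8/k\le a_k\le1$
give
\[
\Delta_{k+1}\le\Big(1-\frac{a_k}4\Big)Ak^{-s}+\frac{a_k}8Ak^{-s}
\le\Big(1-\frac1k\Big)Ak^{-s}\le A(k+1)^{-s},
\]
where the last step uses $1-\frac1k\le\frac k{k+1}\le(\frac k{k+1})^s$. By
induction, $[\Delta_k]_+=\cO(k^{-s})$.

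If $\liminf_k G_k$ were positive, then \eqref{recursion} and $\sum_ka_k=\infty$
would force $\Delta_k\to-\infty$. This contradicts $\Delta_k\ge-Z^2/\lambda_0$.
\end{proof}

\begin{theorem}[Global convergence and complexity: both stepsizes]\label{thm-main}
Under Assumptions~\ref{assu-fun} and~\ref{assu-par}, the iterates of
Algorithm~\ref{alg} satisfy
\[
\max\{|f(\x^k)+h(\x^k)-L^*|,\ \|[\g(\x^k)]_+\|\}
=\cO(\max\{k^{-(p-\tau)},k^{-\tau}\}).
\]
If a Slater point exists, then $\{(\x^k,[\lambda_k\g(\x^k)+\z^k]_+)\}$ has a
bounded subsequence whose cluster points are all KKT points of \eqref{problem}.
\end{theorem}
\begin{proof}
For the reference stepsize \eqref{choice}, the left side of \eqref{curvature} is
at most $a_kL_kD^2=\cO(k^{-(p-\tau)})$. So Proposition~\ref{prop-rate} applies
with $t=p$ and $s=\min\{p-\tau,1+\tau-p\}$. Since $1+\tau-p\ge\tau$, both claims
follow from Theorem~\ref{thm-general}.
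\end{proof}

\begin{remark}
For the open-loop stepsize, this is \cite[Theorem 4.1]{WPW26}. For the short
stepsize, it is \cite[Theorem 4.2]{WPW26}: the additional term $k^{-1/2}$ in the
bound stated there never exceeds $\max\{k^{-(1-\tau)},k^{-\tau}\}$. In
particular, the short stepsize with $\tau=1/2$ gives $E_k=\cO(1/\sqrt k)$.
\end{remark}

\section{Improved convergence rate under uniform convexity}\label{sec-uc}

Curvature of the domain is known to speed up the CG method
\cite{GH15,KdP21,Pen23,WPP23}. In our argument, it simply allows a larger $s$ in
\eqref{curvature}.

\begin{definition}[Uniformly convex sets \cite{KdP21}]
Let $\nu>0$ and $q\ge2$. A convex set $\cC$ is \emph{$(\nu,q)$-uniformly convex}
if it contains $\beta\x+(1-\beta)\x'+\beta(1-\beta)\nu\|\x-\x'\|^q\bm w$ for all
$\x,\x'\in\cC$, all $\beta\in[0,1]$ and all unit vectors $\bm w$. If $q=2$, it
is called \emph{strongly convex}.
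\end{definition}

The next assumption is \cite[Assumption 5.1]{WPW26}.

\begin{assumption}\label{assu-uc}\leavevmode
\begin{enumerate}[\rm (i)]
\item $h$ is the indicator function of a compact $(\nu,q)$-uniformly convex set
$\cC$.
\item There are $\epsilon,\zeta>0$ such that
$\|\nabla f(\x)+\sum_{i=1}^my_i\nabla g_i(\x)\|\ge\zeta$ for all $\x\in\cC$ and
$\y\ge\bm 0$ with the following property: for every $i$, $g_i(\x)\le\epsilon$,
and $y_i=0$ if $g_i(\x)<-\epsilon$.
\end{enumerate}
\end{assumption}

Put $\mu:=1-2/q\in[0,1)$. The following lemma is a growth property of the kind
studied in \cite{Pen23,WPP23}. Its proof combines the arguments of
\cite[Lemma 5.1]{WPW26} and \cite[Lemma 2.1]{KdP21}.

\begin{lemma}[Growth of the gap]\label{lem-growth}
Under Assumptions~\ref{assu-par} and~\ref{assu-uc}, there is $M>0$ such that
\begin{equation}\label{growth}
L_k\|\bv^k-\x^k\|^2\le M\lambda_kG_k^{1-\mu}\qquad\text{for all large }k.
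\end{equation}
\end{lemma}
\begin{proof}
By Theorem~\ref{thm-main} and Remark~\ref{rem-bound}, for large $k$ we have
$g_i(\x^k)\le\epsilon$ and $z_i^k\le\epsilon\lambda_k$ for all $i$. Then
$y_i^k=0$ whenever $g_i(\x^k)<-\epsilon$, so $\|\bu^k\|\ge\zeta$. The point
$\frac12(\x^k+\bv^k)-\frac\nu4\|\bv^k-\x^k\|^q\,\bu^k/\|\bu^k\|$ belongs to
$\cC$. Comparing it with $\bv^k$ in \eqref{alg-v} gives
$G_k\ge\frac{\nu\zeta}2\|\bv^k-\x^k\|^q$. Raise this to the power $2/q=1-\mu$
and use $L_k=\cO(\lambda_k)$.
\end{proof}

\begin{theorem}[Improved rates on uniformly convex sets: both stepsizes]\label{thm-uc}
Under Assumptions~\ref{assu-fun}, \ref{assu-par} and~\ref{assu-uc},
\[
E_k=\begin{cases}
\cO(k^{-\tau})&\text{if }\mu=0,\\
\cO(\max\{k^{-(p-\tau)/\mu},k^{-\tau}\})&\text{if }\mu\in(0,1).
\end{cases}
\]
\end{theorem}
\begin{proof}
Take $a_k$ from \eqref{choice} and put
$\rho_k:=M\lambda_ka_k=\cO(k^{-(p-\tau)})$. By \eqref{growth}, the left side of
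\eqref{curvature} is eventually at most $\rho_kG_k^{1-\mu}$. If $\mu=0$, this is
at most $G_k$ once $\rho_k\le1$. If $\mu>0$, then
\begin{equation}\label{young}
\rho_kG_k^{1-\mu}=(\rho_k^{1/\mu})^\mu\,G_k^{1-\mu}\le G_k+\rho_k^{1/\mu}.
\end{equation}
So Proposition~\ref{prop-rate} applies with $t=p$, and with $s=1+\tau-p$ if
$\mu=0$ and $s=\min\{(p-\tau)/\mu,1+\tau-p\}$ otherwise. Since
$1+\tau-p\ge\tau$, Theorem~\ref{thm-general}(i) gives the claim.
\end{proof}

\begin{remark}[Comparison with the known rates]\label{rem-compare}
Theorem~\ref{thm-uc} implies the rates in \cite[Remarks 5.1 and 5.2]{WPW26}. For
the open-loop stepsize, the two rates agree when $\mu=0$. When $\mu>0$, the
exponent in \cite{WPW26} is $\min\{(1-\mu)\omega+p-\tau,\ \tau\}$ with
$\omega=\min\{p-\tau,1-p+\tau\}$, and
\[
(1-\mu)\omega+p-\tau\le(2-\mu)(p-\tau)<(p-\tau)/\mu.
\]
For the short stepsize, the exponent in \cite{WPW26} is
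$\min\{\frac1{1+\mu},\frac{2-2\tau}{1+\mu},\tau\}$, and
$\frac{2-2\tau}{1+\mu}<\frac{1-\tau}\mu$ for $\mu\in(0,1)$. The maximum of that
exponent over $\tau$ is $\frac2{3+\mu}$. Theorem~\ref{thm-uc} gives the larger
exponent $\frac1{1+\mu}$ at $\tau=\frac1{1+\mu}$ when $\mu>0$, and every exponent
$\tau<1$ when $\mu=0$.
\end{remark}

\begin{remark}[Rates for the AL residual]
As intermediate results, \cite[Propositions 4.1, 4.2, 5.2 and 5.3]{WPW26} give
rates for $T_k:=[\Delta_k]_+$. These follow from Proposition~\ref{prop-rate} as
well. For the open-loop stepsize, the values of $s$ in the proofs of
Theorems~\ref{thm-main} and~\ref{thm-uc} suffice, by Remark~\ref{rem-compare}.
For the short stepsize, the exponent in \cite{WPW26} is
$\min\{\frac1{1+\mu},\frac{2-2\tau}{1+\mu}\}$. Here $\mu=1$ stands for the case
without Assumption~\ref{assu-uc}, in which \eqref{growth} holds with $G_k^0:=1$.
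If $\tau\ge\frac1{1+\mu}$, the two proofs already give
$s=\frac{1-\tau}\mu\ge\frac{2-2\tau}{1+\mu}$. Otherwise
$a_k:=k^{-\mu/(1+\mu)}/(M\lambda_k)$ is a reference stepsize with
$t=\tau+\frac\mu{1+\mu}<1$. By \eqref{growth}, together with \eqref{young} if
$\mu>0$, it satisfies \eqref{curvature} with $s=\frac1{1+\mu}=1+\tau-t$.
\end{remark}

\end{document}
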